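# UNIFORM ASYMPTOTIC REGULARITY CHARACTERIZES CONVERGENCE OF BOUNDED VISCOSITY ITERATES FOR SPLIT VARIATIONAL INCLUSIONS UNDER STRONG MONOTONICITY ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit algorithm of Zhang and Xu for split variational inclusion and fixed point problems uses two operators $F$ and $V$ that are linked by a smallness condition. We determine when this condition can be replaced by strong monotonicity of $\mu F-\gamma V$. Assume that the problem is consistent, and let $T$ be the resolvent step followed by the nonexpansive mapping. We prove that all bounded sequences generated by the algorithm converge strongly, for all Lipschitzian $F,V$ with $\mu F-\gamma V$ strongly monotone and all vanishing nonsummable step sizes, if and only if $T$ is uniformly asymptotically regular on bounded sets. Otherwise convergence fails already for $F=I$, $\mu=\gamma=1$ and some $V$ with Lipschitz constant arbitrarily close to $1$. The restriction to bounded sequences can be dropped when $T$ is affine or has bounded range.

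*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 49J40.

*Keywords:* Nonexpansive mapping, split variational inclusion, viscosity approximation, uniform asymptotic regularity.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, maximal monotone operators $B_i:H_i\to2^{H_i}$ and a bounded linear operator $A:H_1\to H_2$. The *split variational inclusion problem* [3, 11] asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
We also fix a nonexpansive mapping $S:H_1\to H_1$ and always assume that $\Omega=Fix(S)\cap\Gamma$ is nonempty. With $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$, put
$$U=J_\lambda^{B_1}\big(I+\beta A^*(J_\lambda^{B_2}-I)A\big),\qquad T=SU,$$
where $\lambda,\beta>0$ and $\beta\|A\|^2<2$. Every nonexpansive mapping with a fixed point occurs as $T$, since $U=I$ when $B_1=B_2=0$.

In 2000, Moudafi [10] introduced viscosity approximation, usually written as
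$$x_{n+1}=\alpha_nVx_n+(1-\alpha_n)Tx_n \tag{1.1}$$
with a contraction $V$; see also Xu [18]. Kazmi and Rizvi [9] applied it to $T=SU$. Tian [15, 16] combined viscosity approximation with the hybrid steepest descent method of Yamada [19].

In 2015, Zhang and Xu [20] joined these two schemes in the algorithm
$$\begin{cases}u_n=Ux_n,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Su_n,\end{cases} \tag{1.2}$$
where $V$ is $\alpha$-Lipschitzian, and $F$ is $k$-Lipschitzian and $\eta$-strongly monotone. Their step sizes satisfy
$$0<\alpha_n<1,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty \tag{1.3}$$
and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$. For $\beta\|A\|^2<1$ and
$$0<\gamma\alpha<\mu(\eta-\mu k^2/2), \tag{1.4}$$
they obtained strong convergence to the solution $\tilde x\in\Omega$ of
$$\langle(\gamma V-\mu F)\tilde x,\,x-\tilde x\rangle\le0\qquad(x\in\Omega). \tag{1.5}$$

Their proof begins by observing that $\mu F-\gamma V$ is strongly monotone. This alone makes (1.5) uniquely solvable, and it allows $V$ to have an arbitrarily large Lipschitz constant. It would also suffice for convergence if $V$ were evaluated at $Su_n$, because (1.2) would then be Yamada's method. It does not suffice for (1.2) as it stands: if $F=U=I$, $\mu=\gamma=1$ and $S=V=-I$, then $x_{n+1}=-x_n$. We therefore ask:

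*For which $S,A,B_1,B_2$ can (1.4) be replaced by strong monotonicity of $\mu F-\gamma V$?*

The closest results known to us restrict $V$ or change the scheme. Ceng, Ansari and Yao [4] enlarged the range (1.4) in Tian's method, but only within $\gamma\alpha<\mu\eta$. Suzuki [14] admitted Meir–Keeler contractions. Song and Chen [12] admitted Lipschitzian strong pseudocontractions in implicit schemes. Recent work on residual rates [5] and on sharp resolvent thresholds for split iterations [13] keeps a contractive viscosity term.

In this paper we answer the question for bounded iterates: the replacement is possible exactly when $T$ is uniformly asymptotically regular on bounded sets. This gives a dichotomy for bounded sequences of (1.1) with $I-V$ strongly monotone. For each individual $T$, either every Lipschitz constant of $V$ is admissible, or no bound greater than $1$ guarantees convergence. The second alternative can occur even when all Picard sequences of $T$ converge strongly.

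Sufficiency follows by familiar arguments, and uniform asymptotic regularity has served as a sufficient condition for related iterations [1]. Our main contribution is the necessity, which we prove without linearity or compactness assumptions.

## 2. Preliminaries

Below, $H$ is a real Hilbert space, $P_E$ is the metric projection onto $E$, and $\operatorname{Lip}(V)$ is the least Lipschitz constant of $V$.

**Definition 2.1.** Let $T:H\to H$ be nonexpansive with a fixed point $p$, and set
$$\Delta_N^T(R)=\sup_{\|x-p\|\le R}\|T^{N+1}x-T^Nx\|.$$
We call $T$ *uniformly asymptotically regular on bounded sets* if $\Delta_N^T(R)\to0$ as $N\to\infty$ for every $R>0$.

The property does not depend on $p$, and $\Delta_N^T(R)$ is nonincreasing in $N$.

**Lemma 2.2.** ([7]) *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3.** ([18]) *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

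**Lemma 2.4.** (Kirszbraun–Valentine [17]) *A Lipschitzian mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 2.5.** ([2, Section 1.6]) *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

The next two lemmas are standard. We include proofs of the forms that we need.

**Lemma 2.6.** (cf. [3]) *The mapping $U$ is nonexpansive and fixes every point of $\Gamma$, and $Fix(SU)=\Omega$. There is $K_0>0$ such that*
$$\|x-Ux\|^2\le K_0\big(\|x-p\|^2-\|Ux-p\|^2\big)\qquad(x\in H_1,\ p\in\Gamma). \tag{2.1}$$
*If the right-hand side vanishes, then $x\in\Gamma$.*

*Proof.* Put $Y=I-J_\lambda^{B_2}$, $x'=x-\beta A^*YAx$ and $b=\beta(2-\beta\|A\|^2)>0$. Since $Y$ is firmly nonexpansive,
$$\|x'-y'\|^2\le\|x-y\|^2-b\|YAx-YAy\|^2,$$
so $U$ is nonexpansive. Each $p\in\Gamma$ satisfies $YAp=0$ and $Up=p$. Firm nonexpansiveness of $J_\lambda^{B_1}$ gives
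$$\|Ux-p\|^2\le\|x-p\|^2-b\|YAx\|^2-\|x'-Ux\|^2.$$
As $\|x-Ux\|\le\beta\|A\|\|YAx\|+\|x'-Ux\|$, (2.1) follows. If its right-hand side vanishes, then $YAx=0$ and $x=x'=J_\lambda^{B_1}x$, so $x\in\Gamma$. Finally, if $SUx=x$ and $p\in\Omega$, then $\|x-p\|\le\|Ux-p\|$. Hence $x\in\Gamma$ and $Sx=x$. □

For convex weights $s_l$ we have the identity
$$\Big\|w-\sum_ls_ly_l\Big\|^2=\sum_ls_l\|w-y_l\|^2-\frac12\sum_{l,m}s_ls_m\|y_l-y_m\|^2. \tag{2.2}$$

**Lemma 2.7.** *Let $T:H\to H$ be nonexpansive. Suppose that finitely many points satisfy $\|y_l-y_m\|=\|\hat y_l-\hat y_m\|\le b$ and $\|Ty_l-\hat y_l\|\le\varepsilon$. Then, for convex weights $s_l$,*
$$\Big\|T\Big(\sum s_ly_l\Big)-\sum s_l\hat y_l\Big\|^2\le2b\varepsilon+\varepsilon^2.$$

*Proof.* Put $x=\sum s_ly_l$. By (2.2), the left-hand side equals $\sum s_l(\|Tx-\hat y_l\|^2-\|x-y_l\|^2)$. Now use $\|Tx-\hat y_l\|\le\|x-y_l\|+\varepsilon$ and $\|x-y_l\|\le b$. □

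The last lemma shows that an admissible $V$ can contain an arbitrary Lipschitzian function of the displacement $x-Tx$.

**Lemma 2.8.** *Let $T,\Psi,W:H\to H$ have Lipschitz constants at most $1$, $M$ and $1/4$, respectively. For $0<\theta\le1/(1+2M^2)$ define*
$$Vx=(1-\theta)Tx+\theta\big(\Psi(x-Tx)+Wx\big).$$
*Then $\operatorname{Lip}(V)\le1+2M\theta$, the operator $I-V$ is $(\theta/2)$-strongly monotone, and (1.1) becomes*
$$x_{n+1}=(1-a_n)Tx_n+a_n\big(\Psi(x_n-Tx_n)+Wx_n\big),\qquad a_n=\theta\alpha_n. \tag{2.3}$$

*Proof.* Only strong monotonicity needs an argument. Let $h=x-y$ and $g=h-(Tx-Ty)$. From $\|h-g\|\le\|h\|$ we get $\langle g,h\rangle\ge\frac12\|g\|^2$. Also $M\|g\|\|h\|\le M^2\|g\|^2+\frac14\|h\|^2$. Therefore
$$\langle Vx-Vy,h\rangle\le(1-\theta)\Big(\|h\|^2-\frac12\|g\|^2\Big)+\theta\Big(M^2\|g\|^2+\frac12\|h\|^2\Big)\le\Big(1-\frac\theta2\Big)\|h\|^2.\qquad\square$$

## 3. Main results

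We keep the standing assumptions of Section 1, fix $p\in\Omega$, and write $\Delta_N=\Delta_N^T$.

**Theorem 3.1.** *The following statements are equivalent.*

(a) *$T=SU$ is uniformly asymptotically regular on bounded sets.*

(b) *Whenever $\mu,\gamma>0$, the mappings $F,V:H_1\to H_1$ are Lipschitzian, $\mu F-\gamma V$ is strongly monotone and (1.3) holds, every bounded sequence $\{x_n\}$ generated by (1.2) converges strongly to the unique solution $\tilde x$ of (1.5), and so does $\{u_n\}$.*

*Moreover, suppose that* (a) *fails. Let $\delta>0$, and let $\{\alpha_n\}\subset(0,1)$ be any nonincreasing sequence with $\alpha_n\to0$ and $n\alpha_n\to\infty$. Then there is $V:H_1\to H_1$, with $\operatorname{Lip}(V)\le1+\delta$ and $I-V$ strongly monotone, for which (1.2) with $F=I$ and $\mu=\gamma=1$ generates a bounded sequence satisfying*
$$\liminf_{n\to\infty}\|x_{n+1}-x_n\|>0. \tag{3.1}$$

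The step sizes in the last assertion, for example $\alpha_n=(n+2)^{-1/2}$, meet all the requirements of [20].

*Proof.* We first show that (a) implies (b). Let $G=\mu F-\gamma V$ be $2c$-strongly monotone. For small $a>0$, the mapping $I-aG$ has Lipschitz constant at most $1-ca$. Hence $P_\Omega(I-aG)$ has a unique fixed point, which is the unique solution $\tilde x$ of (1.5). The algorithm can be written as
$$x_{n+1}=(I-\alpha_nG)Tx_n+\alpha_n\gamma(Vx_n-VTx_n). \tag{3.2}$$

Put $\ell=\|Gp\|+\mu\operatorname{Lip}(F)+\gamma\operatorname{Lip}(V)$. Suppose that $R\ge1$, $n\ge N$ and $\|x_i-p\|\le R$ for $i\le n$. Then $\|x_{i+1}-Tx_i\|\le\ell R\alpha_i$ for these $i$. Comparing $x_n$ with $T^Nx_{n-N}$, we obtain
$$\|x_n-Tx_n\|\le\Delta_N(R)+2\ell R\sum_{i=n-N}^{n-1}\alpha_i. \tag{3.3}$$
For a bounded sequence, let $n\to\infty$ and then $N\to\infty$. This gives $x_n-Tx_n\to0$, so all weak cluster points lie in $\Omega$ by Lemmas 2.2 and 2.6. For large $n$, (3.2) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yield
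$$\|x_{n+1}-\tilde x\|^2\le(1-c\alpha_n)\|x_n-\tilde x\|^2+2\alpha_n\langle\gamma(Vx_n-VTx_n)-G\tilde x,\ x_{n+1}-\tilde x\rangle.$$
By (1.5), the last inner product has nonpositive upper limit. Lemma 2.3 gives $x_n\to\tilde x$, and then $u_n\to U\tilde x=\tilde x$.

It remains to prove the last assertion, which also shows that (b) implies (a). Assume that (a) fails, write $H=H_1$, and fix $\delta$ and $\{\alpha_n\}$. The assertion concerns (1.1), so it is invariant under translations and dilations of $H$. By Lemma 2.8, it suffices to find $M,\theta,\Psi,W$ as in that lemma, with $2M\theta\le\delta$, and a bounded solution of (2.3) satisfying (3.1).

**Step 1. A compact invariant set.** Take $p=0$. There are $R,d>0$ with $\Delta_N(R)>d$ for all $N$. Let $\mathbb B$ be the closed ball of radius $R$ with its weak topology, so that $\mathbb B^{\mathbb Z}$ is compact. For $N\ge1$, let $\mathcal Y_N$ consist of the sequences $y\in\mathbb B^{\mathbb Z}$ such that
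$$y_{j+1}=Ty_j,\quad\|y_{j+1}-y_j\|\ge d\quad(-N\le j<N),\qquad\|y_{-N}\|^2-\|y_N\|^2\le1/N.$$

There are arbitrarily long orbit segments in $\mathbb B$ whose increments all have length at least $d$. The norm is nonincreasing along them, so $\mathcal Y_N\neq\emptyset$ by the pigeonhole principle. The set $\mathcal Y_{N+1}$ and its two unit shifts are contained in $\mathcal Y_N$. Hence $\mathcal Z=\bigcap_N\overline{\mathcal Y_N}$ is nonempty, compact and shift invariant.

Fix $\zeta\in\mathcal Z$ and $j\in\mathbb Z$. For $N>|j|$ and $y\in\mathcal Y_N$, expanding $\|y_{j+1}-T\zeta_j\|^2\le\|y_j-\zeta_j\|^2$ gives
$$\|T\zeta_j\|^2-2\langle y_{j+1},T\zeta_j\rangle\le\|\zeta_j\|^2-2\langle y_j,\zeta_j\rangle+1/N.$$
Both sides are continuous in $y$, so the inequality holds at $y=\zeta$. Letting $N\to\infty$, we get
$$\|T\zeta_j-\zeta_{j+1}\|^2\le\|\zeta_{j+1}\|^2-\|\zeta_j\|^2. \tag{3.4}$$

The lower semicontinuous function $\zeta\mapsto\|\zeta_0\|$ attains its minimum $\varrho$ on $\mathcal Z$. By (3.4), a minimizer satisfies $\|\zeta_j\|\le\varrho$ for $j\le0$. Taking a cluster point of its shifts $(\zeta_{j-n})_j$ as $n\to\infty$, we see that the compact shift invariant set
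$$\mathcal Z_0=\{\zeta\in\mathcal Z:\ \|\zeta_j\|\le\varrho\text{ for all }j\}$$
is nonempty. For $\zeta\in\mathcal Z_0$, minimality gives $\|\zeta_j\|=\varrho$ for all $j$, and then (3.4) gives $T\zeta_j=\zeta_{j+1}$.

Thus $X=\{\zeta_0:\zeta\in\mathcal Z_0\}$ satisfies $T(X)=X$. It is a weakly compact subset of a sphere, and is therefore norm compact.

**Step 2. The case $X\not\subset Fix(T)$.** The first observation here is classical; compare Edelstein [6]. By Lemma 2.5, $T$ preserves distances on $X$. It also preserves norms there. By Lemma 2.7 with $\varepsilon=0$, it is an affine self-mapping of the compact set $K=\overline{\operatorname{conv}}\,X$ that preserves inner products.

Choose $\Lambda>0$ so that
$$q(x)=\Lambda\|x-Tx\|^2-\|x\|^2$$
is positive somewhere on $K$, and let $z_0$ maximize $q$ on $K$. Put $z_i=T^iz_0$ and $z_i'=z_i-z_{i+1}$. Every $z_i$ is a maximizer, so the parallelogram law gives
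$$\Lambda\|z_i'-z_j'\|^2-\|z_i-z_j\|^2=4\Big(q(z_0)-q\Big(\frac{z_i+z_j}2\Big)\Big)\ge0. \tag{3.5}$$
Consequently the assignment $\Psi(z_i')=z_{i+1}$ is well defined and $\sqrt\Lambda$-Lipschitzian. Extend it by Lemma 2.4, and take $M=\sqrt\Lambda$, $W=0$ and $\theta$ small. Then $x_n=z_n$ solves (2.3). Its increments have the constant length $\|z_0'\|$, which is positive because $q(z_0)>0$.

**Step 3. The case $X\subset Fix(T)$: an extremal correlation function.** Now $\mathcal Z$ contains a constant sequence whose value is a fixed point. Move the origin to that point. By the definition of $\mathcal Z$, for every finite-dimensional subspace $E$ and every $\varepsilon>0$ there are arbitrarily long orbit segments $(y_i)$ with
$$\|y_i\|\le2R,\qquad\|y_{i+1}-y_i\|\ge d,\qquad\|P_Ey_i\|\le\varepsilon. \tag{3.6}$$
In particular, $H$ is infinite-dimensional.

Call $\varphi:\mathbb Z\to\mathbb R$ *realizable* if, for every $N\ge1$, $\varepsilon>0$ and finite-dimensional $E$, some orbit $y_i=T^iy_0$ satisfies
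$$\|P_Ey_i\|\le\varepsilon,\qquad|\langle y_i,y_j\rangle-\varphi(i-j)|\le\varepsilon\qquad(0\le i,j\le N). \tag{3.7}$$
Such a function is even and positive semidefinite. The set $\mathcal F$ of realizable functions with $\varphi(0)\le4R^2$ is closed in $[-4R^2,4R^2]^{\mathbb Z}$, and hence compact. We need two further properties.

*Some $\varphi\in\mathcal F$ satisfies $2\varphi(0)-2\varphi(1)\ge d^2$.* Given $(N,\varepsilon,E)$, take a long segment as in (3.6). Each term of
$$D_m=\|y_m\|^2+\sum_{h=1}^N\|y_m-y_{m+h}\|^2$$
is nonincreasing in $m$ and at most $16R^2$. If the segment is long enough, then $D_m-D_{m+N}\le\varepsilon$ for some $m$ with $y_m,\dots,y_{m+2N}$ in the segment. By polarization, the orbit starting at $y_m$ satisfies (3.7) for the function $h\mapsto\langle y_m,y_{m+|h|}\rangle$. These functions form a bounded net, directed by increasing $N$ and $E$ and decreasing $\varepsilon$. Any cluster point has the required properties.

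*If $\varphi\in\mathcal F$ and $h\ge1$, then $\mathcal F$ contains*
$$\varphi_h(i)=\tfrac14\big(2\varphi(i)+\varphi(i+h)+\varphi(i-h)\big).$$
Indeed, use (3.7) with $N+h$ in place of $N$. For $i\le N$, (2.2) and nonexpansiveness give
$$\Big\|T^i\Big(\frac{y_0+y_h}2\Big)-\frac{y_i+y_{i+h}}2\Big\|^2\le\frac14\big(\|y_0-y_h\|^2-\|y_i-y_{i+h}\|^2\big)\le2\varepsilon.$$
As $\varepsilon$ is arbitrary, the orbits of these midpoints realize $\varphi_h$. Also $\varphi_h(0)\le\varphi(0)$.

Put $\Lambda=8R^2/d^2$, and let $\varphi$ maximize $2\Lambda(\varphi(0)-\varphi(1))-\varphi(0)$ over $\mathcal F$. The maximum is positive, so $\varphi(0)>0$. In an auxiliary Hilbert space choose vectors $z_i$ with $\langle z_i,z_j\rangle=\varphi(i-j)$, and put $z_i'=z_i-z_{i+1}$. Use the positivity of the maximum, and compare $\varphi$ with $\varphi_{|i-j|}$ as in (3.5). This gives
$$\|z_0\|^2\le\Lambda\|z_0'\|^2,\qquad\|z_i-z_j\|^2\le\Lambda\|z_i'-z_j'\|^2. \tag{3.8}$$
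After a dilation of $H$ we may assume that $\varphi(0)=1$.

The rest of the proof is a gliding hump construction. We place mutually orthogonal finite copies of $(z_i)$ in $H$ and move the iterate slowly from each copy to the next.

**Step 4. The weights.** Put $M=16\sqrt\Lambda$. Fix $\theta$ as in Lemma 2.8 with $2M\theta\le\delta$, and let $a_n=\theta\alpha_n$. For large $n$ we have $a_n\ge3/n$. Thus $\prod_{i<n}(1+a_i)$ grows at least like $n^3$, while $a_n^{-2}=O(n^2)$. We can therefore choose $0=n_1<n_2<\cdots$ such that
$$\sigma_j:=\frac12\prod_{i=n_j}^{n_{j+1}-1}(1+a_i)^{-1}\le2^{-10}a_{n_{j+1}}^2. \tag{3.9}$$

We say that $n$ lies in *stage $j$* if $n_j\le n<n_{j+1}$. For such $n$ set
$$b_n=\frac12\prod_{i=n_j}^{n-1}(1-a_i),\qquad v_n=\frac12\prod_{i=n}^{n_{j+1}-1}(1+a_i)^{-1},\qquad\rho_n=\frac{a_nv_n}4.$$
With $(\mathbf e_l)_{l\ge1}$ the standard basis of $\ell^2$, define the probability vectors
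$$s(n)=b_n\mathbf e_j+(1-b_n-v_n)\mathbf e_{j+1}+v_n\mathbf e_{j+2},\qquad t(n)=(1-2v_n)\mathbf e_{j+1}+2v_n\mathbf e_{j+2}.$$
We claim that, for all $n$ and all $m\ne n$,
$$0\le t_l(n)\le2s_l(n),\qquad\|t(n)-t(m)\|\le16\|s(n)-s(m)\|, \tag{3.10}$$
$$\|s(n)-s(m)\|\ge\rho_n, \tag{3.11}$$
$$\|s(n+1)-(1-a_n)s(n)-a_nt(n)\|\le a_n\rho_n/16. \tag{3.12}$$

Let $c_l(n)=\sum_{h>l}s_h(n)$. The vector $s(n)-s(m)$ has sum zero and at most six nonzero entries, so
$$|c_l(n)-c_l(m)|\le\tfrac12\|s(n)-s(m)\|_1\le2\|s(n)-s(m)\|. \tag{3.13}$$
The corresponding tail sums of $t(n)$ are $\min\{2c_l(n),1\}$. Taking differences of consecutive tails gives $0\le t_l(n)\le2s_l(n)$ and $|t_l(n)-t_l(m)|\le8\|s(n)-s(m)\|$. Since $t(n)-t(m)$ has at most four nonzero entries, (3.10) follows.

The number $c_{j+1}(m)$ equals $0$ before stage $j$, equals $v_m$ during stage $j$, and is at least $1/2$ afterwards. Recall that $\{a_n\}$ is nonincreasing. So if $n$ lies in stage $j$, then $c_{j+1}(m)\ge(1+a_n)v_n$ for $m>n$, and $c_{j+1}(m)\le v_n/(1+a_n)$ for $m<n$. In both cases $c_{j+1}(m)$ differs from $v_n$ by at least $a_nv_n/2$, and (3.13) gives (3.11).

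The left-hand side of (3.12) is zero unless $n=n_{j+1}-1$ for some $j$. In that case, with $b=(1-a_n)b_n\le\sigma_j$,
$$(1-a_n)s(n)+a_nt(n)=b\,\mathbf e_j+(\tfrac12-b)\mathbf e_{j+1}+\tfrac12\mathbf e_{j+2},$$
$$s(n+1)=\tfrac12\mathbf e_{j+1}+(\tfrac12-\sigma_{j+1})\mathbf e_{j+2}+\sigma_{j+1}\mathbf e_{j+3}.$$
By (3.9), these vectors are at distance at most $2^{-9}a_n^2$. Here $v_n\ge1/4$, so $a_n\rho_n/16\ge2^{-8}a_n^2$. This proves (3.12).

**Step 5. The sequence.** Choose a nonincreasing sequence $\varepsilon_j\in(0,1]$ such that
$$2(1+M)\sqrt{\varepsilon_j}\le a_n\rho_n/16\quad\text{for all $n$ in stage $j$}. \tag{3.14}$$
For $l=1,2,\dots$ we construct a block of vectors $z_n^l\in H$, $0\le n\le n_{l+1}$, orthogonal to all earlier blocks, such that
$$\langle z_n^l,z_m^l\rangle=\varphi(n-m),\qquad\|Tz_n^l-z_{n+1}^l\|\le\varepsilon_l \tag{3.15}$$
whenever the indices lie in this range.

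Let $E$ be the span of the earlier blocks, $N=n_{l+1}$ and $\mathcal G=(\varphi(i-j))_{0\le i,j\le N}$. Take an orbit as in (3.7), and let $Y:\mathbb R^{N+1}\to E^\perp$ have the columns $y_i-P_Ey_i$. Since $E^\perp$ is infinite-dimensional, polar decomposition gives $Y=J(Y^*Y)^{1/2}$ with a linear isometry $J:\mathbb R^{N+1}\to E^\perp$. Let the $z_i^l$ be the columns of $J\mathcal G^{1/2}$, whose Gram matrix is $\mathcal G$. As $\varepsilon\to0$ in (3.7), we have $Y^*Y\to\mathcal G$, and hence $\max_i\|z_i^l-y_i\|\to0$. Thus (3.15) holds for small $\varepsilon$.

Define
$$x_n=\sum_ls_l(n)z_n^l,\qquad\hat x_n=\sum_ls_l(n)z_{n+1}^l,\qquad w_n=\sum_lt_l(n)z_{n+1}^l,\qquad r_n=x_n-\hat x_n.$$
In stage $j$ only $l=j,j+1,j+2$ occur, so all the vectors used are defined. The three vectors $z_n^l$ are orthonormal, and so are the three vectors $z_{n+1}^l$. Lemma 2.7 therefore gives
$$\|Tx_n-\hat x_n\|\le2\sqrt{\varepsilon_j}\quad\text{in stage }j. \tag{3.16}$$

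Vectors $y,y'$ of equal norm satisfy $\|sy-s'y'\|^2=(s-s')^2\|y\|^2+ss'\|y-y'\|^2$. Summing this identity over the blocks, we obtain
$$\begin{aligned}
\|x_n-x_m\|^2&=\|s(n)-s(m)\|^2+\langle s(n),s(m)\rangle\|z_n-z_m\|^2,\\
\|w_n-w_m\|^2&=\|t(n)-t(m)\|^2+\langle t(n),t(m)\rangle\|z_n-z_m\|^2,\\
\|r_n-r_m\|^2&=\|s(n)-s(m)\|^2\|z_0'\|^2+\langle s(n),s(m)\rangle\|z_n'-z_m'\|^2.
\end{aligned}$$
By (3.8), (3.10) and (3.11), it follows for $m\neq n$ that
$$\|w_n-w_m\|\le16\|x_n-x_m\|\le M\|r_n-r_m\|,\qquad\|x_n-x_m\|\ge\max\{\rho_n,\rho_m\}. \tag{3.17}$$

**Step 6. The operator.** By (3.17) and Lemma 2.4, there is an $M$-Lipschitzian $\Psi:H\to H$ with $\Psi(r_n)=w_n$ for all $n$. Put
$$f_n=x_{n+1}-(1-a_n)Tx_n-a_n\Psi(x_n-Tx_n).$$
By (3.12), (3.14) and (3.16),
$$\|f_n\|\le\|x_{n+1}-(1-a_n)\hat x_n-a_nw_n\|+(1+M)\|Tx_n-\hat x_n\|\le a_n\rho_n/8.$$
Hence, for $m\ne n$,
$$\|f_n/a_n-f_m/a_m\|\le(\rho_n+\rho_m)/8\le\|x_n-x_m\|/4.$$
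Lemma 2.4 provides a $\frac14$-Lipschitzian $W:H\to H$ with $Wx_n=f_n/a_n$. With these $\Psi$ and $W$, the sequence $\{x_n\}$ solves (2.3) exactly.

Finally, $\|x_n\|\le1$ and $\|x_{n+1}-\hat x_n\|=\|s(n+1)-s(n)\|\to0$, whereas
$$\|x_n-\hat x_n\|^2=\|s(n)\|^2\|z_0'\|^2\ge\frac1{3\Lambda}.$$
This proves (3.1). □

We next give a condition under which boundedness need not be assumed.

**Theorem 3.2.** *Suppose that*
$$\inf_{N\ge1}\ \liminf_{R\to\infty}\frac{\Delta_N(R)}R=0. \tag{3.18}$$
*Then, for all data as in Theorem 3.1*(b)*, every sequence generated by (1.2) is bounded. In particular, if $T$ is affine or has bounded range, the equivalence in Theorem 3.1 holds with the word "bounded" deleted from* (b).

*Proof.* Use $c$ and $\ell$ from the preceding proof. For large $n$, (3.2) gives
$$\|x_{n+1}-p\|\le(1-c\alpha_n)\|x_n-p\|+\ell\alpha_n\big(1+\|x_n-Tx_n\|\big). \tag{3.19}$$
Choose $N$ such that $\ell\Delta_N(R)\le cR/3$ for arbitrarily large $R$. Choose $n_0\ge N$ such that (3.19), $c\alpha_n<1$ and $2\ell^2\sum_{i=n-N}^{n-1}\alpha_i\le c/3$ hold for $n\ge n_0$. Among those radii take $R\ge\max\{1,3\ell/c\}$ with $\|x_i-p\|\le R$ for $i\le n_0$. Induction using (3.3) and (3.19) gives $\|x_n-p\|\le R$ for all $n$.

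If $T$ has bounded range, then $\Delta_1$ is bounded and (3.18) holds. If $T$ is affine, then $\Delta_N(R)=R\Delta_N(1)$, so (a) implies (3.18). □

The criterion can be expressed through the original data as follows.

**Corollary 3.3.**

(1) *If $S$ is uniformly asymptotically regular on bounded sets, then so is $SU$. If $S$ satisfies (3.18), then so does $SU$. For a given $S$, statement* (b) *holds for all split problems with $\Omega\neq\emptyset$ if and only if $S$ is uniformly asymptotically regular on bounded sets.*

(2) *If $\dim H_1<\infty$, then* (b) *holds if and only if $S$ is the identity on every compact set $X\subset\Gamma$ with $S(X)=X$.*

(3) *If $T$ is linear, then* (b) *holds if and only if the spectrum of its complexification meets the unit circle at most in the point $1$.*

*Proof.* (1) Let $\|x-p\|\le R$ and $y_i=T^ix$. By (2.1), $\sum_i\|y_i-Uy_i\|^2\le K_0R^2$. Among the first $m$ consecutive groups of $N+1$ indices there is therefore one on which $\|y_{i+1}-Sy_i\|\le R\sqrt{K_0/m}$. Comparison with the $S$-orbit starting at the beginning of that group gives
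$$\Delta^T_{m(N+1)}(R)\le\Delta_N^S(R)+(2N+1)R\sqrt{K_0/m}.$$
This proves the first two assertions. The third follows from Theorem 3.1, with $B_1=B_2=0$ for the necessity.

(2) On such a set $X$ we have $T=S$, and this mapping is an isometry by Lemma 2.5. Thus (a) forces it to be the identity. Conversely, suppose that (a) fails. The case of Step 3 cannot occur in finite dimension, so the set $X$ of Step 1 contains a point that is not fixed by $T$. This set lies on a sphere about $p$ and $T(X)=X$. Lemma 2.6 gives $X\subset\Gamma$, and hence $S=T$ on $X$.

(3) Here (a) means that $\|T^{n+1}-T^n\|\to0$. For a linear operator of norm at most one, this is equivalent to the stated spectral condition by the Katznelson–Tzafriri theorem [8]. □

**Example 3.4.** Let $U=I$ and $(Sx)_i=-(1-1/i)x_i$ on $\ell^2$. Then $S^nx\to0$ strongly for every $x$, but $-1$ belongs to the spectrum of $S$, so (b) fails. Thus pointwise asymptotic regularity cannot replace (a). On the other hand, $S(x_1,x_2)=(x_2,0)$ on $\mathbb R^2$ satisfies (a) without being averaged.

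**Example 3.5.** Condition (a) alone does not imply boundedness. On $\mathbb R$, take $U=F=I$, $\mu=\gamma=1$, $V=-3I$ and $Sx=-\operatorname{sgn}(x)\max\{|x|-1,0\}$. Then (a) holds. For $\alpha_n=1/(n+2)$ and $x_0=2$ we have $|x_{n+1}|\ge(1+2\alpha_n)|x_n|-1$, so $|x_n|\ge n+2$ by induction. We do not know whether (3.18) is necessary for all iterates to be bounded.

## 4. An extension to strict pseudo-contractions

Suppose now that $S:H_1\to H_1$ is only $\kappa$-strictly pseudo-contractive for some $\kappa\in[0,1)$, that is,
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2.$$
Zhang and Xu [20] replace $S$ in (1.2) by $S_\omega=\omega I+(1-\omega)S$, and under (1.4) they treat all $\omega\in[\kappa,1)$ alike. Without (1.4), the endpoint $\omega=\kappa$ behaves differently.

**Theorem 4.1.** *Let $S$ be $\kappa$-strictly pseudo-contractive with $Fix(S)\cap\Gamma\ne\emptyset$, and use $S_\omega$ in place of $S$ in (1.2).*

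(1) *If $\kappa<\omega<1$, then for all data as in Theorem 3.1*(b) *and every $x_0\in H_1$, both $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution of (1.5).*

(2) *If $\omega=\kappa$, then statement* (b) *holds if and only if $S_\kappa U$ is uniformly asymptotically regular on bounded sets. For every $\kappa$ there are problems for which it fails.*

*Proof.* We have $Fix(S_\omega)=Fix(S)$, and (2.2) gives
$$\|S_\omega x-S_\omega y\|^2\le\|x-y\|^2-\frac{\omega-\kappa}{1-\omega}\|(I-S_\omega)x-(I-S_\omega)y\|^2.$$
Hence $S_\omega$ is nonexpansive for $\omega\ge\kappa$. If $\omega>\kappa$, we take $y=p$ and sum along an orbit to obtain
$$\Delta_N^{S_\omega}(R)\le R\sqrt{\frac{1-\omega}{(\omega-\kappa)(N+1)}}.$$
Assertion (1) now follows from Corollary 3.3(1) and Theorems 3.1 and 3.2.

The equivalence in (2) is Theorem 3.1 applied to $S_\kappa$. The mapping $S=-\frac{1+\kappa}{1-\kappa}I$ on $\mathbb R$ is $\kappa$-strictly pseudo-contractive and has $S_\kappa=-I$, so (b) fails for it when $U=I$. □
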